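\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.} \itshape}{\par}

\newcommand{\km}{\kappa}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ol}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Ser}{\mathsf{Ser}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\ii}[1]{\mbox{$(#1)$}}

\begin{document}
\begin{frontmatter}

\title{First-Order Knowledge Measures: an Axiomatic Classification and its Consequences for Belief Change}
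\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{Knowledge Measure} (KM) says how many bits a knowledge base contains. Straccia and Casini derived propositional KMs from a given probability distribution and built \emph{Belief Change} operators on them. They left open the choice of axioms and the passage to first-order logic, where a consistent sentence need not have a finite model.

We classify the KMs on first-order sentences with relation symbols of all arities. No probability is assumed. Besides a normalisation, we require monotonicity under entailment, additivity over disjoint vocabularies, invariance under reversible redefinitions of a predicate, and a finite value for each sentence stating that a predicate is empty.

Under these axioms we prove that \ii{i} wherever it is finite, a KM is an average, in a unique way, of measures that count the models invariant under an oligomorphic permutation group; \ii{ii} if the negation of every sentence of infinite value has value zero, then a single group suffices, and the KM is the Shannon information of a probability; and \ii{iii} a sentence has a finite value under some KM exactly when it has a finite or $\omega$-categorical model. Over each finite signature, the measures in \ii{ii} yield contraction and revision operators that satisfy the AGM postulates relative to the entailment they induce. Finally, the finiteness axiom is needed: without it there is a measure that is not even a pointwise limit of KMs.
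\end{abstract}

\end{frontmatter}

\section{Introduction}

How much does a \emph{knowledge base} (KB) know? For propositional logic, Straccia~\cite{Straccia20} proposed axioms for a \emph{Knowledge Measure} (KM) and gave one solution: the number of letters minus the logarithm of the number of models. Straccia and Casini~\cite{SC24} identified it as the Shannon information of the uniform distribution and went on to allow any distribution. They showed that choosing the least surprising change of belief yields operators satisfying the AGM postulates~\cite{AGM85}.

This theory takes the distribution as an input, and it needs finitely many worlds. The first two research topics listed in~\cite{SC24} are accordingly the study of other axioms and the extension to first-order logic, in particular to languages without the finite-model property.

One can always fix a finite domain and count models on it. But then the consistent KB ``precedence is a strict order, and every event precedes some event'' receives the value of a contradiction. One would like to know whether better measures exist, whether they must be probabilistic, and which KBs they can measure. We answer these questions for measures that are additive, do not depend on the choice of primitive predicates, and meet a finiteness condition taken from~\cite{Straccia20}.

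\paragraph{Contribution}
We state five axioms for KMs on first-order sentences (Definition~\ref{defkm}) and find all their solutions. The axioms mention no domain, counting or probability. The solutions are described by \emph{oligomorphic} permutation groups, that is, groups with finitely many orbits on $k$-tuples for each $k$. Such a group $G$ leaves only finitely many models of a sentence invariant, and counting them gives a KM $\km_G$. We show that
\ii{i} every KM is, on the sentences where it is finite, a unique average of the measures $\km_G$ (Proposition~\ref{main});
\ii{ii} one qualitative condition on negation forces a KM to be a single $\km_G$, so that the sum rule of probability becomes a consequence of the axioms (Proposition~\ref{shannon});
\ii{iii} the sentences that some KM measures finitely are exactly those with a finite or $\omega$-categorical model (Corollary~\ref{finite}); and
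\ii{iv} without the finiteness axiom the classification fails, even up to limits (Proposition~\ref{exotic}).
As an application, we obtain minimal-surprise belief change for first-order KBs over a fixed signature, including some KBs without finite models.

Section~\ref{back} fixes the notation. Section~\ref{kms} contains the axioms and the classification, and Section~\ref{bc} treats belief change. Section~\ref{concl} discusses related work and open problems. The proofs are in the appendix.

\section{Background} \label{back}

We use first-order logic with equality and a countably infinite supply of relation symbols of each arity $k\geq 0$. Symbols of arity $0$ are propositional letters, and constants and functions are represented by their graphs. Domains are non-empty, \emph{countable} includes finite, and \emph{definable} means definable without parameters.

The set of sentences is $\Lang$, and a KB is identified with the conjunction of its finitely many members. A \emph{signature} $\Sigma$ is a finite set of relation symbols, and $\Sigma_\phi$ is the set of those occurring in $\phi$. We write
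\[
0_R=\forall\bar v\,\neg R(\bar v), \qquad 0_\Sigma=\bigwedge_{R\in\Sigma}0_R \ .
\]
A \emph{probability} is a function $\pr\colon\Lang\to[0,1]$ that is $1$ on valid sentences and satisfies $\pr(\phi\lor\psi)=\pr(\phi)+\pr(\psi)$ whenever $\phi\land\psi$ is unsatisfiable.

A \emph{substitution} $\theta$ simultaneously replaces finitely many symbols $R(\bar v)$ by formulae with free variables among $\bar v$. Its result on $\phi$ is $\phi\theta$. A \emph{switch} is a substitution of the form
\begin{equation} \label{switch}
R(\bar v)\ \mapsto\ R(\bar v)\oplus\delta(\bar v) \ ,
\end{equation}
where $\oplus$ is exclusive disjunction and $R$ does not occur in $\delta$. A switch loses nothing, since $\phi\theta\theta\equiv\phi$.

Let $G$ be a group of permutations of a non-empty countable set $\Omega$, and let $o_k(G)$ be its number of orbits on $\Omega^k$. The group is \emph{oligomorphic} if all the $o_k(G)$ are finite~\cite{Cameron90}. A relation is \emph{$G$-invariant} if it is a union of orbits, and a structure on $\Omega$ is $G$-invariant if all its relations are. Products of two orbits are non-empty, invariant and pairwise disjoint, so
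\begin{equation} \label{orbits}
o_0(G)=1,\qquad o_k(G)\leq o_{k+1}(G),\qquad o_k(G)^2\leq o_{2k}(G) \ .
\end{equation}

A countable structure is \emph{$\omega$-categorical} if it is the only countable model of its theory up to isomorphism. From now on this term includes finite structures. We use the Ryll-Nardzewski theorem in the following form.

\begin{proposition}[{\cite[Section 7.3]{Hodges93}}] \label{rn}
For a countable structure $M$ with countably many symbols, the following are equivalent: $M$ is $\omega$-categorical; $M$ has finitely many definable relations of each arity; $\Aut(M)$ is oligomorphic. In that case the definable relations are exactly the $\Aut(M)$-invariant ones.
\end{proposition}

In particular, a structure invariant under an oligomorphic group is $\omega$-categorical.

\begin{example}[Running example] \label{run}
Read $R(x,y)$ as `event $x$ precedes event $y$', and consider three KBs:
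\begin{itemize}
\item $\Ser$ is $\forall x\exists y\,R(x,y)$;
\item $\Ord$ adds to $\Ser$ that $R$ is irreflexive and transitive;
\item $\Suc$ says that $R$ is the graph of a total injective function that is not surjective.
\end{itemize}
Both $\Ord$ and $\Suc$ are consistent and have no finite model. The former has the $\omega$-categorical model $(\Q,<)$. The latter has none: the sets of elements reached in exactly $i$ steps from outside the range, $i\in\Nat$, are definable, non-empty and pairwise disjoint.
\end{example}

\section{An axiomatic approach to first-order knowledge measures} \label{kms}

\subsection{Knowledge measures recap}

The propositional axioms of~\cite{Straccia20} fix the values of $\top$ and $\bot$ and require monotonicity under entailment, up to replacing letters by literals. They also make unused letters irrelevant, and give the value $n$ to a formula that determines all its $n$ letters. They are satisfied by
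\begin{equation} \label{kmh}
\km_h(\phi)=|\Sigma_\phi|-\log_2|[\phi]_{\Sigma_\phi}| \ ,
\end{equation}
where $[\phi]_\Sigma$ is the set of valuations of $\Sigma$ satisfying $\phi$. In~\cite{SC24} a distribution $\pr$ is given, additivity is required for $\pr$-independent formulae, and the measure is $-\log_2\pr(\phi)$.\footnote{The uniqueness argument in~\cite[Proposition 5]{SC24} uses the product rule for all real probability values. One fixed distribution leaves more freedom: with a single letter and $\pr(p)=1/3$, any finite values $\km(p)>\km(\neg p)>0$ satisfy the axioms there. We do not use that proposition.}

\subsection{The axioms}

\begin{definition}[First-order KM] \label{defkm}
A \emph{KM} is a function $\km\colon\Lang\to[0,\infty]$ such that:
\begin{description}
\item[(T)] $\km(\top)=0$ and $\km(\bot)=\infty$;
\item[(E)] if $\phi\models\psi$, then $\km(\psi)\leq\km(\phi)$;
\item[(S)] $\km(\phi\theta)=\km(\phi)$ for every switch $\theta$;
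\item[(A)] if $\Sigma_\phi\cap\Sigma_\psi=\emptyset$, then $\km(\phi\land\psi)=\km(\phi)+\km(\psi)$;
\item[(M)] $\km(0_R)<\infty$ for every symbol $R$, and $\km(0_R)=1$ if $R$ is a letter.
\end{description}
\end{definition}

Axioms (T) and (E) come from~\cite{Straccia20}, except that we do not ask for strict monotonicity.

Axiom (S) expresses language independence. With $\delta=\top$, Eq.~\ref{switch} replaces a symbol by its negation, and three switches exchange two symbols of equal arity. Thus (S) contains the invariance required in~\cite{Straccia20}. It adds negations that apply only under a condition, as in Goodman's passage from `green' to `grue'~\cite{Goodman55}. Two agents whose vocabularies differ in this way can translate each other's KBs exactly, and (S) credits them with the same amount of knowledge.

Axiom (A) is the additivity axiom of~\cite{SC24}. As no distribution is available, disjointness of vocabularies takes the place of probabilistic independence.

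Axiom (M) keeps part of the axiom of that name in~\cite{Straccia20}: settling a letter is worth one bit, and stating that a predicate is empty is worth finitely many. It does not say how many.

\begin{remark} \label{eqfree}
With equality, sentences over disjoint signatures can still interact through the size of the domain, so one may prefer to state the axioms for the equality-free language. Propositions~\ref{pure}--\ref{shannon} and their corollaries hold there as well (see the appendix).
\end{remark}

\subsection{Counting symmetric models}

Let $G$ be oligomorphic and let $\|\Sigma\|_G$ be the sum of $o_k(G)$ over the symbols of $\Sigma$, where $k$ is the arity of the symbol. There are exactly $2^{\|\Sigma\|_G}$ $G$-invariant $\Sigma$-structures. Let $[\phi]^G_\Sigma$ be the set of those that satisfy $\phi$, and put
\begin{equation} \label{kmg}
\boxed{\km_G(\phi)=\|\Sigma_\phi\|_G-\log_2|[\phi]^G_{\Sigma_\phi}|}
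\end{equation}
with $\log_2 0=-\infty$. Equivalently, $\km_G=-\log_2\pr_G$, where $\pr_G$ decides each symbol on each orbit by an independent fair coin. The trivial group on $n$ points gives ordinary model counting on a domain of size $n$. We denote its measure by $\km_n$.

Two groups are \emph{equivalent} if a bijection between their domains carries the invariant relations of one onto those of the other.

\begin{proposition} \label{pure}
For every oligomorphic group $G$, the function $\km_G$ is a KM. Moreover, $\km_G=\km_H$ iff $G$ and $H$ are equivalent.
\end{proposition}

Let $\Ol$ be the set of oligomorphic groups up to equivalence, with the least $\sigma$-algebra that makes all the maps $G\mapsto\km_G(\phi)$ measurable.

\begin{example}[Running example cont.] \label{runB}
We have $\km_n(\Ser)=n^2-n\log_2(2^n-1)$ and $\km_n(\Ord)=\infty$. Now let $G=\Aut(\Q,<)$. It has three orbits on pairs, and hence eight invariant binary relations:
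\[
\emptyset,\quad =,\quad <,\quad >,\quad \leq,\quad \geq,\quad \neq,\quad \Q^2 \ .
\]
Seven satisfy $\Ser$ and two satisfy $\Ord$. So $\km_G(\Ser)=3-\log_2 7$ and $\km_G(\Ord)=2$.
\end{example}

\subsection{The classification}

Two operations produce further KMs. One is averaging. The other is to raise to $\infty$ all values outside a set of the following kind.

\begin{definition}[Scope]
A \emph{scope} is a set $F\subseteq\Lang$ such that
\begin{description}
\item[(F1)] $\top\in F$;
\item[(F2)] if $\phi,\psi\in F$ and $\Sigma_\phi\cap\Sigma_\psi=\emptyset$, then $\phi\land\psi\in F$;
\item[(F3)] if $\phi\in F$ and $\phi\models\psi\theta$ for some substitution $\theta$, then $\psi\in F$.
\end{description}
\end{definition}

Our main result is that there are no other KMs.

\begin{proposition}[Classification] \label{main}
A function $\km\colon\Lang\to[0,\infty]$ is a KM iff
\begin{equation} \label{rep}
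\boxed{\km(\phi)=\begin{cases}\displaystyle\int_\Ol\km_G(\phi)\,d\mu(G) & \text{if }\phi\in F\\ \infty & \text{otherwise}\end{cases}}
\end{equation}
for a probability measure $\mu$ on $\Ol$ with $\int o_k\,d\mu<\infty$ for all $k$, and a scope $F$ on which the integral is finite. Both $\mu$ and $F$ are determined by $\km$.
\end{proposition}

For every such $\mu$ there is a largest admissible scope. It consists of the sentences that have a $G$-invariant model for $\mu$-almost all $G$.

The groups enter through a compression argument (Lemma~\ref{coding}). Suppose that, for every $G$, one sentence has at most as many invariant models as another. We try to encode a long list of models of the first by a list of models of the second, reversibly and by first-order definitions. Consider the structure formed by the first few distinct entries of the list. If it defines few relations of each arity, then it is $\omega$-categorical, and the hypothesis supplies enough definable code words. If it defines many relations of some arity, these can serve as addresses, with which the whole list is packed into far fewer predicates of higher arity. Compactness reduces this alternative to finitely many cases, and (M) makes the cost of the extra predicates negligible. Every inequality that holds for all groups therefore holds for all KMs, and duality then produces $\mu$.

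\begin{corollary} \label{finite}
\begin{enumerate}
\item On propositional formulae, every KM equals $\km_h$.
\item A sentence has a finite value under some KM iff it has an $\omega$-categorical (possibly finite) model.
\item If $\alpha$ has no such model, then $\km(\phi\lor\alpha)=\km(\phi)$ for every KM $\km$ and every $\phi$ with $\km(\phi)<\infty$.
\end{enumerate}
\end{corollary}

The KM in item 2 depends on the sentence. For instance, (A) prevents `there are exactly two objects' and `there are exactly three objects' from both having finite values under one KM.

\begin{example}[Running example cont.]
We saw that $\Ord$ can carry two bits. By contrast, every KM gives $\Suc$ the value of a contradiction.
\end{example}

One numerical identity singles out model counting on a finite domain, including the fact that the domain size is an integer.

\begin{corollary} \label{square}
Let $\km$ be a KM, let $P$ be unary and let $R$ be binary. Then $\km(0_R)\geq\km(0_P)^2$. Equality holds iff $n=\km(0_P)$ is a positive integer and $\km$ agrees with $\km_n$ wherever $\km$ is finite.
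\end{corollary}

\subsection{Probability as a consequence}

An average of several $\km_G$ is not the Shannon information of any probability. A weak qualitative condition rules such averages out.

\begin{proposition} \label{shannon}
For a KM $\km$ the following are equivalent:
\begin{enumerate}
\item $\km=\km_G$ for some oligomorphic group $G$;
\item $\km=-\log_2\pr$ for some probability $\pr$;
\item if $\phi\land(\alpha\lor\beta)$ is unsatisfiable and $\km(\alpha)\leq\km(\beta)$, then $\km(\phi\lor\alpha)\leq\km(\phi\lor\beta)$;
\item if $\km(\alpha)=\infty$, then $\km(\neg\alpha)=0$.
\end{enumerate}
\end{proposition}

Condition 3 is the one that matters for belief change. It says that weakening a belief by the less surprising of two alternatives gives the less surprising result. Condition 4 only says that excluding what is infinitely surprising conveys nothing. Together with Definition~\ref{defkm}, either implies that $2^{-\km}$ is additive on incompatible sentences.

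\subsection{The role of the axioms (S) and (M)}

\begin{remark}
Invariance under renaming and negation cannot replace (S). Give $\phi$ the value $\infty$ if it has no infinite model. Otherwise count the symbols that are empty in all its infinite models or full in all of them. This function has the weaker invariance and satisfies (T), (E) and (M). It satisfies (A) because countably infinite structures over disjoint signatures can be superimposed. Yet it is $0$ on $p\lor q$, unlike $\km_h$.
\end{remark}

The axioms other than the finiteness clause of (M) are preserved by pointwise limits. One might therefore expect that dropping this clause only adds limits of KMs. This is false, even for measures that come from a probability.

\begin{proposition} \label{exotic}
There are a probability $\pr$ and a sentence $\chi$ without $\omega$-categorical models such that $-\log_2\pr$ satisfies (T), (E), (S) and (A), gives each literal $\neg p$ the value $1$, and gives $\chi$ the value $0$. In particular, $-\log_2\pr$ is not a pointwise limit of KMs.
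\end{proposition}

\section{KMs-based belief change in first-order logic} \label{bc}

The operators of~\cite{SC24} are built from measures of the form $-\log_2\pr$. By Proposition~\ref{shannon}, the KMs of this form are exactly the $\km_G$. We now check that each of them supports the construction.

Fix $G$ and a signature $\Sigma$. All sentences in this section are over $\Sigma$. Write $\phi\leq_G\psi$ if $[\phi]^G_\Sigma\subseteq[\psi]^G_\Sigma$. This is $\pr_G$-entailment in the sense of~\cite{SC24}, and $\equiv_G$ is the associated equivalence. We call $\phi$ \emph{$G$-consistent} if $\phi\not\leq_G\bot$.

A \emph{world} is an isomorphism class of $G$-invariant $\Sigma$-structures. Its probability is its cardinality divided by $2^{\|\Sigma\|_G}$. The set of worlds satisfying $\phi$ is $W(\phi)$.

\begin{definition}[KM-contraction and revision, after~\cite{SC24}]
The \emph{remainders} of $\phi$ by $\alpha$ are the $\leq_G$-minimal sentences $\psi$, up to $\equiv_G$, with $\phi\leq_G\psi$ and $\psi\not\leq_G\alpha$. The \emph{contraction} $\phi\div\alpha$ is the disjunction of the remainders of least $\km_G$, or $\phi$ if there are no remainders. The \emph{revision} $\phi\star\alpha$ is $(\phi\div\neg\alpha)\land\alpha$.
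\end{definition}

\begin{proposition} \label{agm}
Let $\phi$ be $G$-consistent.
\begin{enumerate}
\item The operators $\div$ and $\star$ satisfy the AGM postulates, in the form $(\div1)$--$(\div7)$ and $(\star1)$--$(\star7)$ of~\cite{SC24}, with $\leq_G$ as entailment.
\item $W(\phi\star\alpha)$ is $W(\phi)\cap W(\alpha)$ if this set is non-empty. Otherwise it is the set of most probable worlds in $W(\alpha)$.
\item On $G$-consistent inputs, $\star$ satisfies the iteration postulates (C1), (C3) and (C4) of~\cite{DP97}, again relative to $\leq_G$.
\item $(\phi\star\alpha)\theta\equiv_G\phi\theta\star\alpha\theta$ for every switch $\theta$ over $\Sigma$.
\item For $\km_n$, the most probable worlds in $W(\alpha)$ are those with the fewest automorphisms.
\end{enumerate}
\end{proposition}

In propositional logic our axioms leave only $\km_h$. All worlds are then equally likely, and minimal surprise reduces to full-meet contraction. In first-order logic the same axioms give worlds different weights, so minimal surprise makes a proper selection.

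\begin{example}[Running example cont.]
Let $G=\Aut(\Q,<)$ and $\Sigma=\{R\}$. There are six worlds. The worlds $\{<,>\}$ and $\{\leq,\geq\}$ have probability $1/4$, and the other four have probability $1/8$. An agent believes $0_R$ and learns $\Ser$. Full meet would keep all five worlds of $\Ser$. KM-revision keeps two, and the agent concludes that precedence is a dense linear order without endpoints, strict or reflexive. The value of its belief drops from $3$ bits to $1$.
\end{example}

Corollary~\ref{finite} marks the limit of this approach. An input is consistent for at least one of these operators iff it has an $\omega$-categorical model. All of them treat $\Suc$ as a contradiction, so a measure meant to handle every consistent first-order input must give up one of the five axioms.

\section{Conclusions, related and future work} \label{concl}

We have determined all functions on first-order sentences that satisfy (T), (E), (S), (A) and (M). Where finite, they are averages of Straccia's formula, with orbits in place of letters and invariant models in place of valuations. They reach beyond finite satisfiability, exactly as far as $\omega$-categorical satisfiability.

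\paragraph{Closely related work}
KMs and their use in belief change are due to~\cite{Straccia20,SC24}, and items 1--3 of Proposition~\ref{agm} transfer results of~\cite{SC24}. Revision by one fixed order was studied earlier by Freund and Lehmann~\cite{FL02}. Measuring a sentence by the logarithm of a logical probability goes back to Carnap and Bar-Hillel~\cite{CB52}, and the distributions behind $\km_n$ are those of the random-worlds method~\cite{GHK96}.

Dependence on the choice of primitives is the subject of Goodman's and Miller's examples~\cite{Goodman55,Miller74}. It has been studied in inductive logic~\cite{PV19}, probabilistic inference~\cite{HK04} and propositional belief change~\cite{MS14}. We know of no earlier classification of additive, translation-invariant measures on first-order sentences.

The nearest mathematical analogue is the theorem of Ellenberg and Larsen that every positive motivic measure counts points over a finite field~\cite{EL09}. The equivalence of conditions 1 and 2 in Proposition~\ref{shannon} is a statement of that kind for logic. Proposition~\ref{main} differs in assuming no sum rule. Harman and Snowden~\cite{HS22} study measures attached to a given oligomorphic group, whereas here the group is recovered from the measure.

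The plan of proving a comparison theorem for many copies and then applying duality is that of Mu, Pomatto, Strack and Tamuz~\cite{MPST21}, who represent additive divergences as integrals of R\'enyi divergences. The general results of Fritz~\cite[Theorem 7.15]{Fritz} and Haapasalo~\cite{Haapasalo} assume a single element whose powers dominate everything. No such element exists here, because arities are unbounded. Lemma~\ref{mono} uses Bennett's device for reversible computation~\cite{Bennett73}. The proof of Proposition~\ref{exotic} refutes finite approximability through undecidability, a strategy familiar from~\cite{JNVWY}.

\paragraph{Future work}
Three problems remain:
\ii{i} to classify KMs when arities are bounded, as in description logics, where our packing argument is unavailable;
\ii{ii} to describe the switch-invariant probabilities that do not satisfy (A), such as mixtures of the $\pr_G$; and
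\ii{iii} to decide whether every sentence with an $\omega$-categorical model has a finite value under a computable KM.

\appendix
\section{Proofs}

\begin{restate}{Proposition~\ref{pure}}
Each $\km_G$ is a KM, and $\km_G=\km_H$ iff $G$ and $H$ are equivalent.
\end{restate}
\begin{proof}
Axioms (T) and (E) are clear, (A) follows from the independence of the coins, and (M) holds because $\km_G(0_R)=o_k(G)$ for $k$-ary $R$. A relation definable in a $G$-invariant structure is $G$-invariant. So a switch induces an involution of the $G$-invariant structures over any signature containing the symbols involved. This gives (S).

Equivalent groups clearly have the same measure. Conversely, let $\km_G=\km_H$. Then $o_k(G)=o_k(H)$ for all $k$. Let $M$ be the structure with one symbol for each $G$-invariant relation, and let $M_k$ be its reduct to the finitely many symbols of arity at most $k$. Every sentence true in $M_k$ has an $H$-invariant model. There are only finitely many $H$-invariant structures of that signature, so one of them is elementarily equivalent to $M_k$. By K\"onig's lemma, some $H$-invariant $M'$ is elementarily equivalent to $M$. By Proposition~\ref{rn}, $M'\cong M$. Finally, $M'$ names $2^{o_k(H)}$ distinct $k$-ary relations, hence all the $H$-invariant ones.
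\end{proof}

\subsection*{Classes and definable maps}

A \emph{class} is a pair $X=(\Sigma,\phi)$ with $\Sigma_\phi\subseteq\Sigma$. Its \emph{members} are the $\Sigma$-structures satisfying $\phi$. The set $\Cl$ of classes is countable. Structures in a tuple always share their domain. We use the following classes:
\begin{itemize}
\item $X\times Y$, obtained by renaming the signatures apart and conjoining the sentences; its members are the pairs of members of $X$ and $Y$;
\item $X^{(r)}$, the class of $r$-tuples of pairwise distinct members of $X$;
\item $U_k=(\{R\},\top)$ with $R$ of arity $k$, and $\mathbf{1}=(\emptyset,\top)$.
\end{itemize}
Here $X^{(r)}$ is a class because one sentence expresses that two $\Sigma$-structures on the same domain are equal.

A \emph{definable map} from $\Sigma$-structures to $\Sigma'$-structures keeps the domain and interprets each symbol of $\Sigma'$ by a fixed $\Sigma$-formula. Such maps are closed under composition, tupling, and finite case distinctions on sentences. We write $X\preceq Y$ if there are definable maps $f,g$ such that, for every member $x$ of $X$, the structure $f(x)$ is a member of $Y$ and $g(f(x))=x$.

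For $X=(\Sigma,\phi)$ let $N_G(X)=|[\phi]^G_\Sigma|$. Then $N_G(X\times Y)=N_G(X)N_G(Y)$ and $N_G(U_k)=2^{o_k(G)}$. Also, for $r\geq1$,
\begin{equation} \label{distinct}
N_G(X)\geq r\quad\text{iff}\quad N_G(X^{(r)})>0 \ .
\end{equation}
If $\Sigma$ has $s$ symbols, all of arity at most $a$, then Eq.~\ref{orbits} gives
\begin{equation} \label{size}
N_G(X)\leq 2^{s\,o_a(G)} \ .
\end{equation}

The functions $N_G$ and $\km_G$ determine each other, through Eq.~\ref{kmg} and $\log_2N_G(X)=\km_G(0_\Sigma)-\km_G(\phi)$. So $G\mapsto N_G$ identifies $\Ol$ with a subset of the product $\Nat^\Cl$ of discrete spaces, and the $\sigma$-algebra of $\Ol$ with the Borel one.

Given a KM $\km$, define
\[
h(\Sigma,\phi)=\km(0_\Sigma)-\km(\phi)\in[-\infty,\infty) \ .
\]
The first term is finite by (A) and (M). Note that $h(\mathbf 1)=0$, $h(U_0)=1$ and $0\leq h(U_k)<\infty$.

\begin{lemma} \label{mono}
$h(X\times Y)=h(X)+h(Y)$, and $X\preceq Y$ implies $h(X)\leq h(Y)$.
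\end{lemma}
\begin{proof}
The switch $\theta$ of Eq.~\ref{switch} acts on structures by the map $\tau$ that replaces $R$ by its symmetric difference with $\delta$. We have $M\models\psi\theta$ iff $\tau(M)\models\psi$. Hence, by (E) and (S), if a composition of such maps sends all models of $\phi$ to models of $\psi$, then $\km(\psi)\leq\km(\phi)$.

The switches $R\mapsto R\oplus S$, $S\mapsto S\oplus R$, $R\mapsto R\oplus S$ together exchange $R$ and $S$. So $\km$ and $h$ are invariant under renaming, and the first claim follows from (A).

For the second, let $X=(\Sigma,\phi)$ and $Y=(\Sigma',\psi)$ have disjoint signatures, and let $f,g$ witness $X\preceq Y$. Apply $\oplus$ to structures symbol by symbol. The maps
\[
(x,y)\mapsto(x,\,y\oplus f(x)) \qquad\text{and}\qquad (x,y)\mapsto(x\oplus g(y),\,y)
\]
are compositions of switches, one for each symbol changed. For a member $x$ of $X$, the first sends $(x,\emptyset)$ to $(x,f(x))$, and the second sends this to $(\emptyset,f(x))$. Therefore $\km(0_\Sigma\land\psi)\leq\km(\phi\land0_{\Sigma'})$. By (A), this is $h(X)\leq h(Y)$.
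\end{proof}

For $\Fc\subseteq\Cl$ let $\Ol_\Fc=\{G\in\Ol\mid N_G(Z)>0\text{ for all }Z\in\Fc\}$.

\begin{lemma}[Compression] \label{coding}
Let $\Fc\subseteq\Cl$ be closed under products and let $Y\in\Fc$. Let $X$ be a class with $s$ symbols, all of arity at most $a$, where $a\geq1$. Suppose that $N_G(X)\leq N_G(Y)$ for all $G\in\Ol_\Fc$. Then for any positive integers $L_1,L_2,\ldots$ there are $Z\in\Fc$ and $r,K\geq 1$ such that, for all $n\geq1$,
\begin{equation} \label{code}
Z\times X^n\ \preceq\ Z\times X^r\times Y^n\times\prod_{k=1}^K U_{k+a}^{\,s\lceil n/L_k\rceil} \ .
\end{equation}
\end{lemma}
\begin{proof}
Put $r=2^{sL_a}+1$. Let $T$ be the theory stating that $u_1,\ldots,u_r$ are members of $X$ and that $z_C$ is a member of $C$, for each $C\in\Fc$. Each of these structures has symbols of its own. A \emph{certificate} is a sentence in the language of $T$ that makes one of the following assertions about specified formulae of that language.
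\begin{itemize}
\item[(a)] For a specified $k\geq1$, the formulae $\gamma_1,\ldots,\gamma_{L_k}$ define non-empty, pairwise disjoint $k$-ary relations.
\item[(b)] For a specified $j<r$, there are exactly $j$ distinct structures among $u_1,\ldots,u_r$, and the formulae define $j$ distinct members $y_1,\ldots,y_j$ of $Y$.
\end{itemize}

\emph{Every model $M$ of $T$ satisfies a certificate.} We may take $M$ countable. Suppose that it satisfies none of kind (a). Then, for each $k\geq 1$, its Boolean algebra of definable $k$-ary relations is finite, with fewer than $L_k$ atoms. By Proposition~\ref{rn}, $G=\Aut(M)$ is oligomorphic and $o_k(G)<L_k$. The $z_C$ are $G$-invariant, so $G\in\Ol_\Fc$. The number $j$ of distinct $u_i$ satisfies $j\leq N_G(X)<r$ by Eq.~\ref{size}. By hypothesis, $Y$ has at least $j$ invariant members, and these are definable in $M$. So a certificate of kind (b) holds.

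By compactness, a finite part of $T$ entails a disjunction $\chi_1\lor\dots\lor\chi_c$ of certificates. This part and the formulae specified in these certificates involve finitely many classes $C\in\Fc$. Let $Z$ be the product of these classes and $Y$. Then every member of $Z\times X^r$ satisfies one of $\chi_1,\ldots,\chi_c$. Let $K\geq1$ bound the arities $k$ specified in them. None of these choices depends on $n$.

\emph{Encoding.} Let $(z,x_1,\ldots,x_n)$ be a member of $Z\times X^n$. List the distinct $x_i$ in order of first occurrence. Let $\bar u$ consist of the first $r$ of them, followed by copies of $x_1$ if there are fewer than $r$. Store $(z,\bar u)$ in $Z\times X^r$, and take the first of $\chi_1,\ldots,\chi_c$ that it satisfies.

Suppose that this certificate is of kind (a). Pad the $sn$ relations of $x_1,\ldots,x_n$ to arity $a$ with dummy arguments, and divide them into $s\lceil n/L_k\rceil$ blocks of at most $L_k$ relations. Store each block $R_1,\ldots,R_m$ in one factor $U_{k+a}$ as
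\[
S(\bar v,\bar w)\ =\ \bigvee_{l\leq m}\bigl(\gamma_l(\bar v)\land R_l(\bar w)\bigr) \ .
\]

Suppose that it is of kind (b). Since $j<r$, the list $u_1,\ldots,u_j$ contains every $x_i$ exactly once. If $x_i=u_l$ with $l\leq j$, store $y_l$ in the $i$-th factor $Y$.

In both cases, unused factors $Y$ receive the member of $Y$ contained in $z$, and unused factors $U_{k+a}$ receive the empty relation.

\emph{Decoding.} The stored pair $(z,\bar u)$ determines the certificate, and with it the relations $\gamma_l$ or the structures $y_l$. In case (a), $R_l(\bar w)$ is recovered as $\exists\bar v\,(\gamma_l(\bar v)\land S(\bar v,\bar w))$. In case (b), $x_i=u_l$ for the unique $l\leq j$ such that the $i$-th factor holds $y_l$.

For fixed $n$, both procedures are finite case distinctions on sentences between definable maps. So they are definable.
\end{proof}

\begin{lemma} \label{closed}
$\Ol$ is closed in $\Nat^\Cl$.
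\end{lemma}
\begin{proof}
Let $N\in\Nat^\Cl$ agree on each finite set of classes with some $N_G$. In particular, $N$ satisfies Eq.~\ref{distinct}. Call $\chi$ \emph{null} if $N(\Sigma_\chi,\chi)=0$. Let $T$ consist of the negations of all null sentences and, for each class $X$ with $N(X)>0$, a copy of the sentence of $X$. These copies are taken over pairwise disjoint signatures.

A finite part of $T$ involves finitely many classes. Choose $G$ that agrees with $N$ on them. Interpret each copy in this part by a $G$-invariant member of its class, and all other symbols as empty. The null sentences involved have no $G$-invariant model, so they are false in this structure. By compactness, $T$ has a countable model $M$.

Let $d(X)$ be the number of members of $X$ definable in $M$. If $N(X)>0$, then $d(X)>0$ by construction. Conversely, suppose that certain formulae define a member of $X$ in $M$, and let $\chi$ say that they do. As $M\models\chi$, this sentence is not null. Choose $G$ that agrees with $N$ on $X$ and $(\Sigma_\chi,\chi)$. In a $G$-invariant model of $\chi$, with any further symbols empty, the same formulae define a $G$-invariant member of $X$. So $N(X)>0$.

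Applying this equivalence to the classes $X^{(r)}$ gives $d=N$. In particular, each $d(U_k)$ is finite. By Proposition~\ref{rn}, $\Aut(M)$ is oligomorphic and $N=d=N_{\Aut(M)}$.
\end{proof}

\subsection*{The classification and its consequences}

\begin{restate}{Proposition~\ref{main}}
The KMs are the functions in Eq.~\ref{rep}, where all $o_k$ are $\mu$-integrable and $F$ is a scope on which the integral is finite. The pair $(\mu,F)$ is unique.
\end{restate}
\begin{proof}
\emph{Sufficiency.} By (F2) and (F3), $F$ is closed under consequence, and a conjunction over disjoint signatures lies in $F$ iff both conjuncts do. For a switch $\theta$, (F3) and $\phi\theta\theta\equiv\phi$ show that $\phi\in F$ iff $\phi\theta\in F$. We have $0_R\in F$, since substituting $\bot$ for $R$ makes $0_R$ valid. The axioms now follow by integrating those for $\km_G$.

For necessity, let $\km$ be a KM. Put $F=\{\phi\mid\km(\phi)<\infty\}$ and $\Fc=\{X\mid h(X)>-\infty\}$. Thus $\Fc$ consists of the classes whose sentence is in $F$. It contains $\mathbf 1$ and all $U_k$, and it is closed under products.

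\emph{Step 1: $F$ is a scope.} Conditions (F1) and (F2) follow from (T) and (A). Let $\phi\in F$ and $\phi\models\psi\theta$. For $\Sigma$ large enough, $\theta$ gives a definable map $f$ from $X=(\Sigma,\phi)$ into $Y=(\Sigma_\psi,\psi)$. The map $x\mapsto(x,f(x))$ shows that $X\preceq X\times Y$. As $h(X)$ is finite, Lemma~\ref{mono} gives $h(Y)\geq0$. So $\psi\in F$.

\emph{Step 2: comparison.} We claim that, for $X,Y\in\Fc$,
\begin{equation} \label{comp}
N_G(X)\leq N_G(Y)\text{ for all }G\in\Ol_\Fc\quad\text{implies}\quad h(X)\leq h(Y) \ .
\end{equation}
Apply $h$ to Eq.~\ref{code}. All terms are finite, so we may cancel $h(Z)$, divide by $n$ and let $n\to\infty$. This gives
\[
h(X)\leq h(Y)+s\sum_{k\geq1}\frac{h(U_{k+a})}{L_k} \ .
\]
Each $h(U_{k+a})$ is finite, and the $L_k$ are arbitrary. So the sum can be made as small as we wish, which proves the claim. In particular $\Ol_\Fc\neq\emptyset$, since otherwise $1=h(U_0)\leq h(\mathbf 1)=0$.

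\emph{Step 3: a positive functional.} For $X\in\Fc$ define $\ell_X\colon\Ol_\Fc\to[0,\infty)$ by $\ell_X(G)=\log_2N_G(X)$. Then $\ell_{X\times Y}=\ell_X+\ell_Y$ and $\ell_{U_k}=o_k$. The functions $(\ell_X-\ell_Y)/m$, with $X,Y\in\Fc$ and $m$ a positive integer, form a $\Q$-vector space $V$. Put
\[
\Lambda_0\Bigl(\frac{\ell_X-\ell_Y}{m}\Bigr)=\frac{h(X)-h(Y)}{m} \ .
\]
After clearing denominators and moving terms, an inequality between two elements of $V$ takes the form $\ell_{X'}\leq\ell_{Y'}$ with $X',Y'\in\Fc$. So, by Eq.~\ref{comp} and Lemma~\ref{mono}, $\Lambda_0$ is well defined, monotone and $\Q$-linear. Also $\Lambda_0(1)=h(U_0)=1$.

Let $V'$ be the real vector space of functions $f$ on $\Ol_\Fc$ with $|f|\leq v$ for some $v\in V$. On $V'$ define
\[
q(f)=\inf\{\Lambda_0(v)\mid v\in V,\ v\geq f\} \ .
\]
This function is finite, monotone and subadditive, and it extends $\Lambda_0$. We have $q(\lambda f)=\lambda q(f)$ for rational $\lambda>0$. The same holds for real $\lambda>0$, because $|q(\lambda f)-q(\lambda'f)|\leq\varepsilon\Lambda_0(v)$ whenever $|f|\leq v$ and $|\lambda-\lambda'|\leq\varepsilon\in\Q$.

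By the Hahn--Banach theorem there is a linear $\Lambda\leq q$ on $V'$. Applying this bound to $\pm v$ shows that $\Lambda$ extends $\Lambda_0$. Applying it to $f\leq0$ shows that $\Lambda$ is positive.

\emph{Step 4: the measure.} For $A\subseteq\Nat^\Cl$, let $\mu_0(A)$ be the value of $\Lambda$ on the indicator of $A\cap\Ol_\Fc$. This is a finitely additive probability. For any class $X$, with $s$ and $a$ as in Eq.~\ref{size}, positivity gives
\[
\mu_0\{N\mid N(X)>2^t\}\leq s\,h(U_a)/t \qquad (t>0) \ .
\]
So the marginal of $\mu_0$ on finitely many coordinates gives mass arbitrarily close to $1$ to finite sets. It is therefore countably additive. By Kolmogorov's extension theorem, some Borel probability measure $\mu$ on $\Nat^\Cl$ has the same finite-dimensional marginals.

By Lemma~\ref{closed}, $\Ol_\Fc$ is closed. Its complement is a countable union of sets that prescribe finitely many coordinates and miss $\Ol_\Fc$. Each of these has measure $0$. Hence $\mu(\Ol_\Fc)=1$.

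\emph{Step 5: the integral.} Let $X\in\Fc$ and $t>0$. The function $\min(\ell_X,t)$ depends on one coordinate and takes finitely many values. So its image under $\Lambda$ is its $\mu$-integral. By Eqs.~\ref{size} and~\ref{orbits},
\[
0\leq\ell_X-\min(\ell_X,t)\leq\frac{\ell_X^2}{t}\leq\frac{s^2o_a^2}{t}\leq\frac{s^2o_{2a}}{t} \ .
\]
Applying $\Lambda$, we obtain
\[
0\leq h(X)-\int\min(\ell_X,t)\,d\mu\leq\frac{s^2h(U_{2a})}{t} \ .
\]
Letting $t\to\infty$, monotone convergence gives
\begin{equation} \label{hint}
h(X)=\int\log_2N_G(X)\,d\mu(G)\qquad(X\in\Fc) \ .
\end{equation}
With $X=U_k$, this shows that $o_k$ is integrable. For $\phi\in F$ it gives
\[
\km(\phi)=h(\Sigma_\phi,\top)-h(\Sigma_\phi,\phi)=\int\km_G(\phi)\,d\mu(G) \ ,
\]
which is Eq.~\ref{rep}.

\emph{Uniqueness.} In any representation, $F$ is the set on which $\km$ is finite, and Eq.~\ref{hint} follows from Eq.~\ref{rep}. For $X=(\Sigma,\phi)$ and a new letter $p$, put
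\[
X^+=\bigl(\Sigma\cup\{p\},\ (p\land\phi)\lor(\neg p\land0_\Sigma)\bigr) \ .
\]
Then $N_G(X^+)=1+N_G(X)$. Moreover $X^+\in\Fc$, as its sentence follows from $0_{\Sigma\cup\{p\}}$. By dominated convergence,
\[
\lim_{t\to\infty}\frac{h((U_0^t\times X)^+)}{t}=\lim_{t\to\infty}\int\frac{\log_2(1+2^tN_G(X))}{t}\,d\mu=\mu\{G\mid N_G(X)>0\} \ .
\]
So $\km$ determines the measure of each set $\{G\mid N_G(X)>0\}$. These sets are closed under finite intersections, and by Eq.~\ref{distinct} they generate the $\sigma$-algebra. Hence $\km$ determines $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{finite}]
On propositional formulae every $\km_G$ equals $\km_h$. A satisfiable propositional formula lies in every scope, since substituting truth values for its letters makes it valid. This proves item 1. If $\alpha$ has an $\omega$-categorical model $M$, then $\km_{\Aut(M)}(\alpha)<\infty$. If it has none, then it has no $G$-invariant model for any $G\in\Ol$. In that case $\km_G(\alpha)=\infty$ and $\km_G(\phi\lor\alpha)=\km_G(\phi)$ for all $G$, and Eq.~\ref{rep} gives items 2 and 3.
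\end{proof}

\begin{proof}[Proof of Corollary~\ref{square}]
By Eq.~\ref{orbits} and Jensen's inequality,
\[
\km(0_R)=\int o_2\,d\mu\geq\int o_1^2\,d\mu\geq\Bigl(\int o_1\,d\mu\Bigr)^2=\km(0_P)^2 \ .
\]
Equality forces $o_1=n$ and $o_2=n^2$ almost everywhere, where $n=\km(0_P)$. For such a group, $O\times O$ is a single orbit for each orbit $O$ on points. It contains a diagonal pair, so $|O|=1$. Thus $\mu$ is concentrated on the trivial group on $n$ points. The converse holds because $\km_n(0_R)=n^2$.
\end{proof}

\begin{restate}{Proposition~\ref{shannon}}
For a KM, conditions 1--4 are equivalent.
\end{restate}
\begin{proof}
The implications from 1 to 2 and from 2 to 3 are immediate. Assume 3 and let $\km(\alpha)=\infty$. Then $\km(\bot)\leq\km(\alpha)$, so $\km(\neg\alpha\lor\bot)\leq\km(\neg\alpha\lor\alpha)=0$. This is 4.

Assume 4, and let $(\mu,F)$ represent $\km$. If $\alpha\in F$, then $\pr_G(\alpha)>0$ almost everywhere. If $\alpha\notin F$, then $\int\km_G(\neg\alpha)\,d\mu=0$, so $\pr_G(\alpha)=0$ almost everywhere. As $\Lang$ is countable, almost every $G$ satisfies $F=\{\alpha\mid\pr_G(\alpha)>0\}$. By Eq.~\ref{distinct}, this condition determines $N_G$. So $\mu$ is concentrated on one $G$, and $F$ is the set on which $\km_G$ is finite. Hence $\km=\km_G$.
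\end{proof}

\begin{proof}[Proof of Remark~\ref{eqfree}]
The classes and maps constructed above do not use the equality symbol. It matters only where Proposition~\ref{rn} is applied.

In Lemmas~\ref{coding} and~\ref{closed} we now obtain a countable $M$ with finitely many equality-free definable relations of each arity. Let $x\approx y$ mean that $x$ and $y$ are interchangeable in every argument place of every relation. This is an intersection of definable binary relations, hence a finite intersection, hence definable. The quotient $M/{\approx}$ has the same equality-free theory as $M$, and in it equality is definable without the equality symbol. We apply Proposition~\ref{rn} to this quotient.

In Proposition~\ref{pure}, the structures $M$ and $M'$ have the same equality-free theory, and each names all the invariant relations of its group. In each, equality is the least reflexive named binary relation, so the same symbol names it in both. They are therefore elementarily equivalent, as required.
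\end{proof}

\begin{restate}{Proposition~\ref{exotic}}
Without the finiteness clause of (M), some solution $-\log_2\pr$ of the axioms vanishes on a sentence without $\omega$-categorical models.
\end{restate}
\begin{proof}
Let $\mathcal P\subseteq[0,1]^\Lang$ be the set of probabilities that are invariant under switches and multiplicative over disjoint signatures. It contains every $\pr_G$. For $\pr\in\mathcal P$, the function $-\log_2\pr$ satisfies (T), (E), (S) and (A), and $\pr(p)=\pr(\neg p)=1/2$.

The set $\mathcal P$ is defined by a recursively enumerable family of polynomial equations, and in particular it is compact. Let
\[
D=\{\chi\in\Lang\mid\pr(\chi)=1\text{ for some }\pr\in\mathcal P\} \ .
\]
By compactness, $\chi\notin D$ iff finitely many of the equations, together with $\pr(\chi)=1$, have no solution in $[0,1]$. Solvability of such a finite system is decidable~\cite{Tarski51}. So the complement of $D$ is recursively enumerable.

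Let $\psi$ be a sentence in one binary symbol $E$. Let $\psi'$ add to $\psi$ that a new symbol $<$ is a linear order with a least element, in which every non-maximal element has an immediate successor. Take a binary symbol $B$ and ternary symbols $R,S$, and let $A(x)$ be the formula
\[
\forall y\,\bigl(y\neq x\rightarrow\exists z\,(z\neq x\land z\neq y\land(B(x,z)\oplus B(y,z)))\bigr) \ .
\]
Let $\psi^*$ say that $A$ is non-empty and that, for some $b$, the set $A$ with the relations $R(b,\cdot,\cdot)$ and $S(b,\cdot,\cdot)$ is a model of $\psi'$. The map $\psi\mapsto\psi^*$ is computable.

\emph{If $\psi$ has a finite model, then $\psi^*\in D$.} In this case $\psi'$ has a model on a set $C$ of some finite size $t$. Add to $C$ new points $b_1,b_1',\ldots,b_d,b_d'$, and let $G_d$ be generated by the $d$ transpositions $(b_i\,b_i')$. Choose a $G_d$-invariant structure uniformly at random.

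No $z$ outside $\{b_i,b_i'\}$ separates $b_i$ from $b_i'$, so $A\subseteq C$. Let $x\in C$ and $y\neq x$. For at least $d-1$ indices $i$ we have $y\notin\{b_i,b'_i\}$, and the corresponding pairs $(x,b_i)$ and $(y,b_i)$ all lie in different orbits. So $A=C$ except with probability at most $t(t+2d)2^{1-d}$. Moreover, the $d$ structures induced on $C$ by $R(b_i,\cdot,\cdot)$ and $S(b_i,\cdot,\cdot)$ are independent and uniform. Hence
\[
\pr_{G_d}(\psi^*)\geq1-t(t+2d)2^{1-d}-(1-4^{-t^2})^d\ \longrightarrow\ 1\qquad(d\to\infty) \ .
\]
Any limit point of the $\pr_{G_d}$ witnesses $\psi^*\in D$.

\emph{If $\psi$ has no finite model, then $\psi^*$ has no $\omega$-categorical model.} In a model of $\psi^*$ with witness $b$, the set $A$ is infinite. Its order therefore has an initial segment $a_0<a_1<\cdots$. The pairs $(b,a_i)$ lie in different orbits of the automorphism group.

By Trakhtenbrot's theorem~\cite{Trakhtenbrot50}, the set of $\psi$ with a finite model is recursively enumerable and undecidable. So its complement is not recursively enumerable, and its inclusion in $\{\psi\mid\psi^*\in D\}$ must be strict. Take $\chi=\psi^*$ for some $\psi$ in the difference. By Corollary~\ref{finite}, every KM is infinite on $\chi$, and so is every pointwise limit of KMs.
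\end{proof}

\begin{restate}{Proposition~\ref{agm}}
Over a fixed signature, the operators of $\km_G$ have properties 1--5.
\end{restate}
\begin{proof}
There are finitely many worlds. They consist of $\omega$-categorical structures, so any two are separated by a sentence. Hence $\phi\mapsto W(\phi)$ identifies the sentences modulo $\equiv_G$ with all sets of worlds.

Label the worlds by distinct valuations of a finite propositional alphabet, keeping their probabilities, and give the unused valuations probability $0$. Under this identification $\leq_G$, $\km_G$, $\div$ and $\star$ become the $\pr$-entailment, Shannon measure, KM-contraction and KM-revision of~\cite{SC24}. For any distribution on a finite alphabet, those operators satisfy the AGM postulates, the description in item 2, and (C1), (C3) and (C4)~\cite[Propositions 10 and 19--21]{SC24}. This proves items 1--3.

A switch over $\Sigma$ is an involution of the $G$-invariant $\Sigma$-structures that preserves isomorphism. So it permutes the worlds and preserves their probabilities, and item 4 follows from item 2. Item 5 holds because a structure $M$ on $n$ points has $n!/|\Aut(M)|$ isomorphic copies on the same domain.
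\end{proof}

\begin{thebibliography}{99}

\bibitem{AGM85} C.~E. Alchourr\'on, P.~G\"ardenfors, D.~Makinson, On the logic of theory change: partial meet contraction and revision functions, J. Symbolic Logic 50 (1985) 510--530.

\bibitem{Bennett73} C.~H. Bennett, Logical reversibility of computation, IBM J. Res. Dev. 17 (1973) 525--532.

\bibitem{Cameron90} P.~J. Cameron, Oligomorphic Permutation Groups, Cambridge University Press, 1990.

\bibitem{CB52} R.~Carnap, Y.~Bar-Hillel, An outline of a theory of semantic information, Technical Report 247, MIT Research Laboratory of Electronics, 1952.

\bibitem{DP97} A.~Darwiche, J.~Pearl, On the logic of iterated belief revision, Artificial Intelligence 89 (1997) 1--29.

\bibitem{EL09} J.~S. Ellenberg, M.~Larsen, Positive motivic measures are counting measures, arXiv:0907.0488.

\bibitem{FL02} M.~Freund, D.~Lehmann, Belief revision and rational inference, arXiv:cs/0204032.

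\bibitem{Fritz} T.~Fritz, Abstract Vergleichsstellens\"atze for preordered semifields and semirings I, arXiv:2003.13835.

\bibitem{Goodman55} N.~Goodman, Fact, Fiction, and Forecast, Harvard University Press, 1955.

\bibitem{GHK96} A.~J. Grove, J.~Y. Halpern, D.~Koller, Asymptotic conditional probabilities: the non-unary case, J. Symbolic Logic 61 (1996) 250--276.

\bibitem{Haapasalo} E.~Haapasalo, Barycentric decompositions for extensive monotone divergences, arXiv:2509.18725.

\bibitem{HK04} J.~Y. Halpern, D.~Koller, Representation dependence in probabilistic inference, J. Artificial Intelligence Research 21 (2004) 319--356.

\bibitem{HS22} N.~Harman, A.~Snowden, Oligomorphic groups and tensor categories, arXiv:2204.04526.

\bibitem{Hodges93} W.~Hodges, Model Theory, Cambridge University Press, 1993.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen, MIP$^*$=RE, arXiv:2001.04383.

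\bibitem{MS14} P.~Marquis, N.~Schwind, Lost in translation: language independence in propositional logic -- application to belief change, Artificial Intelligence 206 (2014) 1--24.

\bibitem{Miller74} D.~Miller, Popper's qualitative theory of verisimilitude, British J. Philosophy of Science 25 (1974) 166--177.

\bibitem{MPST21} X.~Mu, L.~Pomatto, P.~Strack, O.~Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021) 475--506.

\bibitem{PV19} J.~B. Paris, A.~Vencovsk\'a, Translation invariance and Miller's weather example, J. Logic, Language and Information 28 (2019).

\bibitem{Straccia20} U.~Straccia, How much knowledge is in a knowledge base? Introducing knowledge measures (preliminary report), in: Proc. ECAI 2020.

\bibitem{SC24} U.~Straccia, G.~Casini, Belief change based on knowledge measures, arXiv:2403.10502, 2024.

\bibitem{Tarski51} A.~Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

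\bibitem{Trakhtenbrot50} B.~A. Trakhtenbrot, The impossibility of an algorithm for the decision problem on finite classes, Doklady Akad. Nauk SSSR 70 (1950) 569--572.

\end{thebibliography}

\end{document}
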